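\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}

\title{On the number of switching points of sparse optimal controls for parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal control problem with quadratic terminal observation, box constraints, and the sparsity
term $\mu\|u\|_{L^1}$ is studied for parabolic equations with a positive definite self-adjoint
operator and one scalar control. The admitted actuators include Robin boundary control and
distributed control of the heat equation in any space dimension. If the desired state is zero or is
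reached by an uncontrolled trajectory, then the optimal control is shown to have finitely many
switching points for every $\mu>0$. Their number is at most $C\log^2(3+1/\mu)$, uniformly in the
control bounds and in the Tikhonov parameter $\nu\ge0$. This order is exact. A matching lower bound
for $\mu\searrow0$ is proved for the one-dimensional heat equation with $\nu=0$, zero target, and a
constant positive initial state that can be steered to zero strictly within the constraints.
\end{abstract}

\section{Introduction}

We ask how often the solution of the following sparse control problem can switch:
\begin{equation}\label{E:J}
\min\ \frac12\|y(T)-y_\Omega\|^2+\frac\nu2\int_0^T|u(t)|^2\dd t+\mu\int_0^T|u(t)|\dd t,
\end{equation}
where the state $y$ takes values in a Hilbert space $H$ and solves
\begin{equation}\label{E:state}
y'(t)+Ay(t)=g\,u(t)\quad\mbox{in }(0,T),\qquad y(0)=y_0,
\end{equation}
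and the scalar control is restricted by
\begin{equation}\label{E:box}
a\le u(t)\le b\quad\mbox{a.e. in }(0,T).
\end{equation}
The model case, with $H=L^2(0,1)$, is the heated rod
\begin{equation}\label{E:rod}
\begin{array}{rcll}
y_t-y_{xx}&=&0&\mbox{ in }(0,1)\times(0,T)\\
y_x(0,t)&=&0&\mbox{ in }(0,T)\\
y_x(1,t)+\alpha\,y(1,t)&=&u(t)&\mbox{ in }(0,T).
\end{array}
\end{equation}

For the rod with $\mu=\nu=0$ and an unreachable target, the classical bang-bang principle allows
countably many switching points accumulating at $T$, see \cite{GS}. Glashoff and Weck \cite{GW}
proved that their number is finite if the distance to the target is measured in the maximum norm.
For the $L^2$-norm, Dhamo and Tr\"oltzsch \cite{DT} gave a method to count the switching points in
concrete examples. The general question remained open until Christof \cite{Chr} constructed, for
$\alpha=0$, a target whose optimal control switches infinitely often.

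The sparse case $\mu>0$ was investigated for the rod by Tr\"oltzsch and Wachsmuth \cite{TW}, whose
paper is our starting point. They showed that switching points can accumulate only at $T$, and that
for $\nu=0$ the control takes the values $a$, $0$, $b$ and never jumps between $a$ and $b$. They
obtained finiteness if the optimal adjoint state satisfies $|\varphi(1,T)|\ne\mu$. This condition
refers to the unknown solution and gives no bound on the number of switching points. Such bounds are
known for ordinary differential equations: minimum-fuel controls of a controllable system with one
input and $n$ real nonzero eigenvalues switch at most $2n$ times, cf.\ \cite{Haj,NQN}. They give no
information as $n\to\infty$.

We prove two main results. First, for the targets of Assumption \ref{A:target} below, an arbitrarily
small sparsity term excludes the accumulation of switching points. No condition on the adjoint state
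is needed, and the space dimension is arbitrary. By Theorem \ref{T:upper}, the number $N$ of
switching points obeys
\[
N\le C\log^2(3+1/\mu),
\]
uniformly in $\nu\ge0$, $a$, and $b$. Second, this is the true order, already for the rod with fixed
data. Let $\nu=0$ and $y_\Omega=0$, and let $y_0$ be a positive constant that can be steered to zero
strictly within the constraints. Then Theorem \ref{T:lower} gives
\[
c\log^2(1/\mu)\le N\le C\log^2(1/\mu)\qquad\mbox{for all small }\mu>0 .
\]
We are not aware of earlier results of either kind for this problem.

The reason for finiteness is the following. Since the control cannot jump between $a$ and $b$, it has
one sign near $T$. As $A$ is self-adjoint, this part of the control contributes a completely monotone
term to the switching function, up to sign. Everything else is holomorphic across $T$, and such a sum
cannot oscillate. The lower bound rests on a comparison of the rod with the half line.

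Several of our tools are classical. Rules of signs and exponential splines are treated in
\cite{Kar,PS}, and biorthogonal functions in \cite{FR}. Counting complex zeros to bound the support
of a minimizer is an idea used by Polyanskiy and Wu \cite{PW} for statistical mixtures. Our comparison
lemma was suggested by the nonintersecting paths of Karlin and McGregor \cite{KM}. The last step of
the lower bound is Newman's argument \cite{New} from rational approximation.

\begin{assumption}[Data]\label{A:data}
The operator $A$ is self-adjoint in the real Hilbert space $H$, and $A\ge\omega>0$. The actuator $g$
belongs to the dual of $D(A^\beta)$ for some $0\le\beta<1/2$, so that $A^{-\beta}g\in H$. Moreover,
$y_0,y_\Omega\in H$, $T>0$, $\nu\ge0$, $\mu>0$, and $a<0<b$.
\end{assumption}

This covers the heat equation in a bounded Lipschitz domain $\Omega$ with the boundary condition
$\partial_ny+\alpha y=g(x)u(t)$, where $\alpha>0$ and $g\in L^2(\partial\Omega)$. Indeed,
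$D(A^\beta)=H^{2\beta}(\Omega)$, and every $\beta\in(1/4,1/2)$ is admissible. Distributed controls
$g(x)u(t)$ with $g\in L^2(\Omega)$ correspond to $\beta=0$. Dirichlet boundary control and the value
$\alpha=0$ are not covered.

\begin{assumption}[Target]\label{A:target}
There are $\theta\in(0,T]$ and $z\in H$ with
\[
w:=y_\Omega-e^{-TA}y_0=e^{-\theta A}z.
\]
\end{assumption}

This holds for every $y_0\in H$ if $y_\Omega$ is the value of an uncontrolled trajectory at a positive
time. Examples are $y_\Omega=0$ and all finite sums of eigenfunctions. Remark \ref{R:chatter} shows
that the assumption cannot be omitted.

\section{Optimality conditions and a priori estimates}

\subsection{The switching function}

We measure time backwards and put
\[
v(s):=u(T-s),\qquad Sv:=\int_0^Te^{-rA}g\,v(r)\dd r ,
\]
so that $y(T)-y_\Omega=Sv-w$. The spectral theorem gives
\begin{equation}\label{E:smooth}
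\|A^\gamma e^{-sA}\|\le C_\gamma(\Re s)^{-\gamma}e^{-\omega\Re s/2},\qquad\gamma\ge0,\ \Re s>0 .
\end{equation}
Since $\beta<1/2$, the operator $S$ is bounded from $L^2(0,T)$ to $H$ and from $L^\infty(0,T)$ to
$D(A^{1/2})$. The direct method yields an optimal control, from now on denoted by $v$. By strict
convexity, the residual $d:=Sv-w\in D(A^{1/2})$ is unique. We define the switching function
\[
\psi(s):=\langle g,e^{-sA}d\rangle ,\qquad\Re s\ge0 .
\]
It is continuous, holomorphic for $\Re s>0$, and tends to zero as $s\to\infty$. For the rod,
$\psi(s)=\varphi(1,T-s)$.

By convexity, an admissible $v$ is optimal if and only if, for almost all $s$,
\begin{equation}\label{E:min}
v(s)\ \mbox{ minimizes }\ \xi\mapsto\psi(s)\,\xi+\mu|\xi|+\frac\nu2\xi^2\ \mbox{ on }[a,b],
\end{equation}
cf.\ \cite[Section 3]{TW}. In particular,
\begin{equation}\label{E:sign}
v=0\ \mbox{ where }|\psi|<\mu,\qquad v\,\psi\le-\mu|v|\ \mbox{ a.e.}
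\end{equation}
The set where $|\psi|=\mu$ is countable. Hence \eqref{E:min} determines $v$ uniquely, as a
nonincreasing function of $\psi$. For $\nu=0$, we have $v=a$ where $\psi>\mu$ and $v=b$ where
$\psi<-\mu$. We adopt the terminology of \cite{TW}.

\begin{definition}
A time $T-s\in(0,T)$ is a switching point if one of the functions $\psi+\mu+\nu b$, $\psi+\mu$,
$\psi-\mu$, $\psi-\mu+\nu a$ changes its sign at $s$. The number of switching points is denoted by
$N$.
\end{definition}

\subsection{Estimates that do not depend on the constraints}

We put
\begin{equation}\label{E:L}
L:=\log\Big(3+\frac{\|A^{-\beta}g\|\,\|z\|}{\mu}\Big)\ge1 .
\end{equation}
If $g=0$ or $z=0$, then $v=0$. Otherwise, we rescale state and control so that
$\|A^{-\beta}g\|=\|z\|=1$. This changes $\mu,\nu,a,b$, but neither $L$ nor $N$. In the proofs up to
Theorem \ref{T:upper}, we use this normalization, so that $1/\mu\le e^L$. There, $C$ and $c$ denote
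positive constants that depend only on $\omega$, $\beta$, and $\theta$.

\begin{lemma}\label{L:apriori}
We have $\|d\|\le1$, $\|v\|_{L^1}\le e^L$, and
\begin{align}
|\psi(s)|&\le Ce^{L}e^{-\omega\Re s}&&\mbox{for }\Re s\ge0,\label{E:bound}\\
|\psi(s)-\psi(0)|&\le Ce^{L}s^{1/2-\beta}&&\mbox{for }s\ge0.\label{E:hoelder}
\end{align}
\end{lemma}

\begin{proof}
From \eqref{E:sign} and $\|w\|\le1$, we get
\begin{equation}\label{E:energy}
0\le\mu\|v\|_{L^1}\le-\int_0^Tv\psi\dd s=-(d,d+w)\le\frac14 .
\end{equation}
This proves the first two claims. Let $E:=\|A^{1/2}d\|$. By the spectral theorem and
\eqref{E:smooth},
\[
|\psi(s)|\le CEe^{-\omega\Re s},\qquad
|\psi'(s)|\le CEs^{-1/2-\beta}e^{-\omega s/2}\quad(s>0).
\]
It therefore suffices to show $E\le Ce^L$. The function
\[
\mathcal H(s):=\max_{a\le\xi\le b}\Big(-\psi(s)\xi-\mu|\xi|-\frac\nu2\xi^2\Big)
\]
is absolutely continuous. By \eqref{E:min}, it satisfies $0\le\mathcal H\le-v\psi$ and
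$\mathcal H'=-v\psi'$ almost everywhere. With \eqref{E:energy}, we obtain
\[
\int_0^T\Big(1-\frac sT\Big)v\psi'\dd s=\mathcal H(0)-\frac1T\int_0^T\mathcal H\dd s\ge-\frac1{4T}.
\]
On the other hand, $\int_0^Tv\psi'\dd s=-(A^{1/2}Sv,A^{1/2}d)=-E^2-(Aw,d)$. As $T\ge\theta$, it
follows that
\[
E^2\le\|Aw\|+\frac1{4\theta}+\frac1\theta\|v\|_{L^1}\sup_{s>0}s|\psi'(s)|\le C+Ce^LE .
\qedhere
\]
\end{proof}

\subsection{Three classical tools}

A function or measure on an interval has \emph{at most $R$ sign changes} if the interval splits into
$R+1$ subintervals on each of which it is nonnegative or nonpositive. We use the following facts.

\emph{Rule of signs} (\cite[Part V, Chapter 1]{PS}, \cite{Kar}). If a nonzero real measure has at most
$R$ sign changes, then its Laplace transform has at most $R$ real zeros, counted with multiplicity,
in the interior of its interval of absolute convergence.

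\emph{Blaschke estimate.} Let $f$ be holomorphic with $|f|\le M$ for $\Re s>t/2$, where $t>0$. If
$x_1,\dots,x_n>t/2$ are distinct zeros of $f$, then
\begin{equation}\label{E:blaschke}
|f(s)|\le M\prod_{j=1}^n\frac{|s-x_j|}{s+x_j-t}\qquad\mbox{for }s>t/2 .
\end{equation}
In particular, if $|f|\ge\mu$ somewhere in $[t,2t]$, then $f$ has at most $\log_2(M/\mu)$ zeros in
$[t,2t]$.

\emph{Two-constants theorem} (\cite[Section 4.3]{Ran}). Let $f$ be holomorphic with $|f|\le M$ in a
domain, and let $|f|\le M_0\le M$ on a part of the boundary with harmonic measure $\varpi$. Then
$|f(s)|\le M(M_0/M)^{\varpi(s)}$.

We also recall that Rolle's theorem holds for the operator $f\mapsto f'+\gamma f$, where
$\gamma\in\R$.

\section{A finite switching principle}

\subsection{Sign changes of the control}

\begin{lemma}\label{L:reversals}
The optimal control $v$ has at most $CL^2$ sign changes in $(0,\theta)$.
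\end{lemma}

\begin{proof}
By \eqref{E:hoelder}, there is $\delta=e^{-CL}$ such that $\psi$ varies by less than $\mu$ on
$[0,\delta]$. By \eqref{E:sign}, $v$ has one sign there. The interval $[\delta,\theta]$ is covered by
$CL$ intervals of the form $[t,2t]$. On each of them, either $v$ vanishes or $|\psi|\ge\mu$ at some
point. In the second case, \eqref{E:bound} and \eqref{E:blaschke} allow at most $CL$ zeros of $\psi$,
and $v$ has one sign between consecutive zeros.
\end{proof}

This does not yet control the switchings between $0$ and one of the bounds. They might accumulate at
$s=0$, which lies on the boundary of the half plane where $\psi$ is holomorphic.

\subsection{A rule of signs with a holomorphic remainder}

\begin{lemma}\label{L:rule}
Let $m$ be a real measure on $(0,\infty)$ with at most $R$ sign changes, whose Laplace transform $F$
converges absolutely for $s>0$. Let $G$ be holomorphic with $|G|\le M$ for $\Re s>-\varrho$, where
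$\varrho>0$, and real on the real axis. Suppose that $f=F+G$ has $n+1$ distinct zeros in $(0,t]$,
where $n>R$. Then
\[
|f(s)|\le2M\exp\big(R-n+3ns/\varrho\big)\qquad\mbox{for all }s\ge t .
\]
\end{lemma}

\begin{proof}
Choose $\gamma_1,\dots,\gamma_R\ge0$ such that $\prod_{j\le R}(\gamma_j-\lambda)\dd m(\lambda)$ has
one sign. Put $\gamma_j=0$ for $R<j\le n$, $p=n/\varrho$, and
\[
f_0=f,\qquad f_j=\frac{f_{j-1}'+\gamma_jf_{j-1}}{p+\gamma_j},\quad j=1,\dots,n .
\]
Define $F_j$ and $G_j$ in the same way. By Cauchy's estimate and induction, $|G_j|\le M$ for
$\Re s>-\varrho+j/p$. Thus $|G_n|\le M$ on $(0,\infty)$. The function $F_n$ is the Laplace transform
of a measure of one sign, so $|F_n|$ is nonincreasing.

By Rolle's theorem, we can successively select $n+1-j$ zeros of $f_j$ that separate the zeros selected
for $f_{j-1}$. Let $\xi_j$ be the largest of them, so that $0<\xi_n<\dots<\xi_0\le t$. For
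$s\ge\xi_n$, we find
\[
|F_n(s)|\le|F_n(\xi_n)|=|G_n(\xi_n)|\le M,\qquad\mbox{hence}\qquad|f_n(s)|\le2Me^{3ps}.
\]
Suppose that $|f_j(s)|\le M_je^{3ps}$ for $s\ge\xi_j$. Then, for $s\ge\xi_{j-1}$,
\[
|f_{j-1}(s)|=(p+\gamma_j)\Big|\int_{\xi_{j-1}}^se^{-\gamma_j(s-r)}f_j(r)\dd r\Big|
\le\frac{p+\gamma_j}{3p+\gamma_j}\,M_je^{3ps}.
\]
The fraction never exceeds $1$ and equals $1/3$ for $j>R$. Consequently,
$|f(s)|\le2M\,3^{R-n}e^{3ps}$ for $s\ge t$.
\end{proof}

\subsection{A lower bound for the switching function}

By Lemma \ref{L:rule}, many zeros of $\psi'$ near $s=0$ force $\psi'$ to be very small at a positive
distance from $0$. We exclude this by means of the optimality of $v$. No observability of
\eqref{E:state} is required.

\begin{lemma}\label{L:nondeg}
If $v\ne0$, then there is $\tau\in(0,CL]$ such that $|\psi'(\tau)|\ge e^{-CL}$ and $|\psi|<\mu$ on
$[\tau,\infty)$.
\end{lemma}

\begin{proof}
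For $k\in\mathbb N$, put $h=\theta/(2k)$ and $P=(I-e^{-hA})^k$. Then
\[
\|A^\beta Pw\|\le\sup_{\lambda>0}\lambda^\beta(h\lambda)^ke^{-\theta\lambda}\le Ce^{-k}.
\]
We fix $k\le CL$ so that the right-hand side is at most $\mu/2$. Since $P\ge0$,
\[
(Sv,Pd)=(Sv,PSv)-(Sv,Pw)\ge-\frac\mu2\|v\|_{L^1}.
\]
On the other hand, \eqref{E:sign} yields
\[
(Sv,Pd)=\int_0^Tv(s)\sum_{j=0}^k(-1)^j\binom kj\psi(s+jh)\dd s
\le\Big(-\mu+2^k\max_{s\ge h}|\psi(s)|\Big)\|v\|_{L^1}.
\]
Hence $\max_{s\ge h}|\psi(s)|\ge\eta:=2^{-k-1}\mu\ge e^{-CL}$. Let $s'\ge h$ be the largest point
where $|\psi|\ge\eta$. By \eqref{E:bound}, there is $s''\le CL$ with $|\psi|\le\eta/2$ on
$[s'',\infty)$. The mean value theorem provides the required $\tau\in(s',s'')$.
\end{proof}

\subsection{The upper bound}

\begin{theorem}[Finite switching principle]\label{T:upper}
Let Assumptions \ref{A:data} and \ref{A:target} be satisfied. Then the optimal control of
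\eqref{E:J}--\eqref{E:box} has finitely many switching points, and
\begin{equation}\label{E:upper}
N\le C\log^2\Big(3+\frac{\|A^{-\beta}g\|\,\|z\|}{\mu}\Big),
\end{equation}
where $C$ depends only on $\omega$, $\beta$, and $\theta$. The total variation of the optimal control
is at most $b-a$ times the right-hand side of \eqref{E:upper}.
\end{theorem}

\begin{proof}
If $v=0$, then $|\psi|\le\mu$ on $[0,T]$ and $N=0$. Otherwise, take $\tau$ from Lemma \ref{L:nondeg}.
We show that $f:=\psi'$ has at most $CL^2$ zeros in $(0,\tau]$. This implies both claims, because
$\psi$ is monotone between these zeros and $|\psi|<\mu$ beyond $\tau$. Put $t_0=\theta/24$ and
$t=\min\{\tau,t_0\}$.

(a) We claim that $f$ has at most $CL^2$ zeros in $[t,\tau]$, and that
\begin{equation}\label{E:sstar}
|f(s^*)|\ge e^{-CL^2}\qquad\mbox{for some }s^*\in[t,2t_0].
\end{equation}
If $\tau\le t_0$, we take $s^*=\tau$. Let $\tau>t_0$. By \eqref{E:smooth} and $\|d\|\le1$, we have
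$|f|\le C$ in the half plane $\Pi=\{\Re s>t_0/2\}$. In \eqref{E:blaschke} with $s=\tau$, each zero in
$[t_0,\tau]$ contributes a factor of at most $1-t_0/\tau$. The number of these zeros is therefore at
most $(\tau/t_0)\log(C/|f(\tau)|)\le CL^2$.

Let $\varpi$ be the harmonic measure of $[t_0,2t_0]$ in $\Pi\setminus[t_0,2t_0]$, extended by $1$ to
this segment. It is continuous and positive on $[t_0,3t_0]$. Harnack's inequality in $\{\Re s>2t_0\}$
gives $\varpi(s)\ge\varpi(3t_0)\,t_0/(s-2t_0)$ for $s\ge3t_0$. Thus $\varpi(\tau)\ge c/L$, and
\eqref{E:sstar} follows from the two-constants theorem.

(b) It remains to count the zeros in $(0,t]$. By the spectral theorem,
$\langle g,e^{-sA}g\rangle=\int e^{-\lambda s}\dd\sigma(\lambda)$ with a nonnegative measure $\sigma$
on $[\omega,\infty)$. We split the control at $\theta$ and write $f=F+G$, where
\begin{align*}
F(s)&=-\int e^{-\lambda s}\lambda V_\theta(\lambda)\dd\sigma(\lambda),\qquad
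V_\theta(\lambda)=\int_0^\theta e^{-\lambda r}v(r)\dd r,\\
G(s)&=\langle g,Ae^{-(s+\theta)A}z\rangle-\int_\theta^T\langle g,Ae^{-(s+r)A}g\rangle\,v(r)\dd r .
\end{align*}
By Lemma \ref{L:reversals} and the rule of signs, $V_\theta$ has at most $R\le CL^2$ sign changes. The
same is then true for the measure $\lambda V_\theta\dd\sigma$. By Lemma \ref{L:apriori}, $G$ is
holomorphic with $|G|\le M:=Ce^L$ for $\Re s>-\theta/2$.

Suppose that $f$ has $n+1$ distinct zeros in $(0,t]$, where $n>R$. We apply Lemma \ref{L:rule} with
$\varrho=\theta/2$ at the point $s^*\le\theta/12$ and get
\[
e^{-CL^2}\le|f(s^*)|\le2Me^{R-n/2}.
\]
Hence $n\le CL^2$.
\end{proof}

\begin{corollary}[Mesh independence]
Let Assumption \ref{A:data} hold and $y_\Omega=0$. Replace \eqref{E:state} by its Galerkin
approximation in a finite-dimensional space $H_h\subset D(A^{1/2})$, started from the orthogonal
projection of $y_0$. Then the optimal control of the resulting problem satisfies \eqref{E:upper} with
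$\theta=T$ and $z=-y_0$, for every choice of $H_h$.
\end{corollary}

\begin{proof}
The discrete operator satisfies $A_h\ge\omega$. For $\phi\in H_h$, we have
$\|A^\gamma\phi\|=\|A_h^\gamma\phi\|$ if $\gamma\in\{0,1/2\}$. Interpolation gives
$\|A^\beta\phi\|\le\|A_h^\beta\phi\|$. By duality, the discrete actuator obeys
$\|A_h^{-\beta}g_h\|\le\|A^{-\beta}g\|$. Now apply Theorem \ref{T:upper} in $H_h$.
\end{proof}

\begin{remark}\label{R:chatter}
For merely continuous targets, sparse controls of the rod can switch infinitely often. As in
\cite{Chr}, we prescribe the adjoint state first. Let $\lambda_k=\rho_k^2$ be the eigenvalues of the
rod, see Section \ref{S:setting}, and put
\[
\psi(s)=\sum_k\psi_ke^{-\lambda_ks}
:=-\mu e^{-\lambda_1s}+\sum_{j\ge1}(-3)^{-j}\big(e^{-\lambda_1s}-e^{-\lambda_{k_j}s}\big).
\]
If $(k_j)$ grows fast enough, then $\psi+\mu$ has the sign $(-1)^j$ at
$s=(\lambda_{k_{j-1}}\lambda_{k_j})^{-1/2}$ for $j\ge2$. The associated residual
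$d=\sum_k\psi_k\cos(\rho_kx)/\cos\rho_k$ is continuous. The control $v$ defined by \eqref{E:min} is
optimal for $y_0=0$ and $y_\Omega=Sv-d\in C[0,1]$.
\end{remark}

\section{The limit $\mu\to0$ for the one-dimensional heat equation}

\subsection{Setting and Fourier expansion}\label{S:setting}

\begin{assumption}\label{A:rod}
The state equation is \eqref{E:rod} with $\alpha>0$. We have $\nu=0$, $y_\Omega=0$, and
$y_0\equiv\kappa>0$. For some $\vartheta\in(0,1)$, a control with values in
$[\vartheta a,\vartheta b]$ steers $y_0$ to zero at time $T$.
\end{assumption}

In this section, Assumption \ref{A:rod} is in force, $\mu$ is small, and $L:=\log(1/\mu)$. Constants
may depend on all data except $\mu$.

The eigenvalues of $A$ are $\lambda_k=\rho_k^2$, where $\rho_k\tan\rho_k=\alpha$ and
$(k-1)\pi<\rho_k<(k-\frac12)\pi$. The eigenfunctions $\cos(\rho_kx)$ have squared norms
$N_k\in[\frac12,1]$, and $\cos^2\rho_k=\lambda_k/(\lambda_k+\alpha^2)$. We will use that
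\begin{equation}\label{E:prod}
\prod_{l\in I}|1-\lambda_k/\lambda_l|\ge e^{-Ck}\qquad
\mbox{for every }I\subset\mathbb N\setminus\{k\}.
\end{equation}
Indeed, the factors are at least $|l-k|/(8k)$ for $l\le4k$ and at least $1-k^2/(l-1)^2$ for $l>4k$.

There are functions $\phi_k$ with
\begin{equation}\label{E:biorth}
\int_0^T\phi_k(s)e^{-\lambda_ls}\dd s=\delta_{kl},\qquad\|\phi_k\|_{L^\infty(0,T)}\le e^{Ck},
\end{equation}
cf.\ \cite{FR}. We recall a construction. By Cauchy's estimate, $\phi(s)=\exp(-B/s-B/(T-s))$ satisfies
$|\phi^{(j)}|\le(3/B)^j(j!)^2$ on $(0,T)$. Since $\lambda_l\ge cl^2$, the $j$-th Taylor coefficient of
$\prod_l(1+x/\lambda_l)$ is at most $C^j/(2j)!$. For a large fixed $B$, the functions
$\prod_{l\ne k}(1-\partial_s/\lambda_l)\phi$ are therefore bounded uniformly in $k$. Their Laplace
transforms vanish at $\lambda_l$ for $l\ne k$. At $\lambda_k$, they have modulus at least $e^{-Ck}$,
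by \eqref{E:prod} and $\int_0^T\phi\,e^{-\lambda_ks}\dd s\ge e^{-Ck}$. Normalizing them gives
\eqref{E:biorth}.

The constant $\kappa$ is the steady state for the control $\alpha\kappa$. We therefore \emph{extend
$v$ by $v(r)=\alpha\kappa$ for $r>T$}. With $V(\lambda):=\int_0^\infty e^{-\lambda r}v(r)\dd r$, we
then have
\begin{equation}\label{E:fourier}
d(x)=\sum_k\frac{\cos\rho_k}{N_k}V(\lambda_k)\cos(\rho_kx),\qquad
\psi(s)=\sum_k\frac{\cos^2\rho_k}{N_k}V(\lambda_k)e^{-\lambda_ks}.
\end{equation}
In particular, $-\alpha\kappa\sum_k\lambda_k^{-1}e^{-\lambda_kT}\phi_k$ is a bounded null control.
Thus the last condition in Assumption \ref{A:rod} holds for all sufficiently small $\kappa$.

By Theorem \ref{T:upper}, $v$ is a step function. Let $n-1$ be the number of its sign changes in
$(0,T)$, so that $N\ge n-1$. We fix zeros $s_1<\dots<s_{n-1}$ of $\psi$ that separate the parts of $v$
with opposite signs, and we put $s_n=T$. The extended control changes its sign at
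$s_1,\dots,s_{n-1}$ and possibly at $s_n$. Between any two of $s_1,\dots,s_{n-1}$, there is a point
where $|\psi|\ge\mu$.

We first find $cL$ of the points $s_j$ at distance of order $1/L$ from zero. Then we show that so many
sign changes on one scale enforce $cL^2$ sign changes in total.

\subsection{Sign changes on the scale $1/L$}

\begin{lemma}\label{L:few}
We have
\begin{equation}\label{E:small}
\|d\|^2+\|\psi\|_{L^1(0,T)}\le C\mu .
\end{equation}
For $0<t\le T$, at most $C_0/t$ of the points $s_j$ lie in $[t,T]$, with $C_0$ independent of $\mu$
and $t$.
\end{lemma}

\begin{proof}
Let $v_0$ be the time-reversed null control from Assumption \ref{A:rod}, and put
$h=\max\{-a\psi,-b\psi\}\ge c|\psi|$. Then $-\psi v_0\le\vartheta h$, while \eqref{E:min} gives
$\psi v\le-h+\mu(b-a)$. Hence
\[
\|d\|^2=\int_0^T\psi\,(v-v_0)\dd s\le\mu(b-a)T-(1-\vartheta)\int_0^Th\dd s ,
\]
which proves \eqref{E:small}. By \eqref{E:biorth}, the $k$-th coefficient of $\psi$ in
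\eqref{E:fourier} is bounded by $\mu e^{Ck}$. Summing the series, we get $|\psi(s)|\le\mu e^{C/t}$ for
$\Re s\ge t/2$. If $[t,2t]$ contains two of $s_1,\dots,s_{n-1}$, then \eqref{E:blaschke} shows that it
contains at most $C/t$ zeros of $\psi$. We conclude by summing over dyadic intervals.
\end{proof}

\begin{lemma}\label{L:many}
There are constants $c,C>0$ such that, for small $\mu$, at least $cL$ of the points $s_j$ lie in
$[c/L,C/L]$.
\end{lemma}

\begin{proof}
Let $m$ be a large even integer and $0<\eta<1$. Suppose that at most $m/2$ of the points $s_j$ exceed
$\eta/m$. We choose a nonzero sum
\[
\zeta(s)=\sum_{k=1}^{m+1}\zeta_ke^{-\lambda_ks}
\]
with $m$ prescribed zeros: those $s_j>\eta/m$ at which $v$ changes its sign, and a zero of order at
least $m/2$ at the origin. By the rule of signs, there are no other real zeros and $\zeta_1\ne0$. We
normalize $\zeta_1=1$. Then $v\zeta\ge0$ on $(\eta/m,\infty)$.

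We first estimate the coefficients. Let $2\le k\le m+1$ and $j=\lfloor k/2\rfloor$. By Lemma
\ref{L:few}, $\zeta$ has at least $m-j+1$ zeros in $[0,C_0/j]$. Apply to $\zeta$ the $m-j$ operators
$1+\partial_s/\lambda_l$ with $j<l\le m+1$ and $l\ne k$. Only the terms with indices $1,\dots,j$ and
$k$ remain, and their sum has a zero in $[0,C_0/j]$. Evaluating at this zero, we find
\[
|\zeta_k|\,e^{-C_0\lambda_k/j}\prod_{j<l\le m+1,\ l\ne k}|1-\lambda_k/\lambda_l|
\le\sum_{i\le j}|\zeta_i| .
\]
By \eqref{E:prod}, it follows that $|\zeta_k|\le e^{C_1k}\max_{i\le k/2}|\zeta_i|$. Induction gives
\[
|\zeta_k|\le e^{2C_1k},
\]
with $C_1$ independent of $m$, $\eta$, and $\mu$.

This has two consequences. First, $\zeta(s)\ge\frac12e^{-\lambda_1s}$ for all $s$ beyond a fixed
$T_1\ge T$. Second, $|\zeta(s)|\le e^{C_2m}$ for complex $s$ with $|s|\le1/m$. We now fix
$\eta=e^{-2C_2}$. Then the Schwarz lemma yields $|\zeta|\le1$ on $[0,\eta/m]$. Moreover,
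$|V(\lambda_k)|\le C\|d\|\le C\sqrt\mu$ by \eqref{E:fourier} and \eqref{E:small}. Altogether,
\[
c-\frac Cm\le\int_0^\infty v\zeta\dd s=\sum_{k=1}^{m+1}\zeta_kV(\lambda_k)\le e^{C_3m}\sqrt\mu .
\]
For $m=2\lfloor L/(8C_3)\rfloor$ and small $\mu$, this is impossible. For this $m$, more than $m/2$ of
the points $s_j$ therefore exceed $\eta/m$. By Lemma \ref{L:few}, at most $m/4$ of them exceed
$4C_0/m$.
\end{proof}

\subsection{Comparison with the half line}

We remove the Robin term by passing from $\psi$ to $\alpha^2\psi-\psi'$. By \eqref{E:fourier},
\begin{equation}\label{E:K0}
\alpha^2\psi(s)-\psi'(s)=\int_0^\infty K_0(s+r)v(r)\dd r,\qquad
K_0(s):=\sum_k\frac{\lambda_k}{N_k}e^{-\lambda_ks}.
\end{equation}
We compare $K_0$ with the kernel $s^{-3/2}$ by means of two families of meromorphic functions $W$.
The first one depends on $q\ge0$:
\begin{equation}\label{E:fam1}
\begin{aligned}
\Delta(p)&=\cosh\sqrt p+(p/\alpha-q)\frac{\sinh\sqrt p}{\sqrt p},\\
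W(p)&=-\frac{\sqrt p\sinh\sqrt p+(p/\alpha-q)\cosh\sqrt p}{\Delta(p)} .
\end{aligned}
\end{equation}
The second one depends on $\ell\ge1$:
\begin{equation}\label{E:fam2}
\Delta(p)=\frac{\sinh(\ell\sqrt p)}{\sqrt p},\qquad W(p)=-\frac{\cosh(\ell\sqrt p)}{\Delta(p)} .
\end{equation}
These are the Weyl functions of the self-adjoint problems $-Z''=\Lambda Z$, $Z(0)=0$, with
$Z'(1)=(q+\Lambda/\alpha)Z(1)$ and with $Z(\ell)=0$, respectively. In both cases, $\Delta$ is entire
of order $1/2$ and positive for large $p$. Its zeros $-\Lambda_k$ are real and simple, with
$\Lambda_1<\Lambda_2<\cdots$. The residues of $W$ at these points are
\begin{equation}\label{E:res}
\sigma_k=\frac{Z_k'(0)^2}{\int_0^1Z_k^2\dd x+Z_k(1)^2/\alpha}\qquad\mbox{and}\qquad
\sigma_k=\frac{2k^2\pi^2}{\ell^3},
\end{equation}
respectively, where $Z_k$ is the eigenfunction. We consider the kernels
\[
K(s)=\sum_k\sigma_ke^{-\Lambda_ks}=\frac1{2\pi i}\int_\Gamma e^{ps}W(p)\dd p,\qquad s>0,
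\]
where $\Gamma$ consists of the rays $\arg(p-p_0)=\pm3\pi/4$ with $p_0>-\Lambda_1$. We denote them by
$K_q$ and $K^\ell$. For $q=0$, we have $\Lambda_k=\lambda_k$ and $\sigma_k=\lambda_k/N_k$, in
agreement with \eqref{E:K0}.

Let a dot denote the derivative with respect to $q$ or $\ell$. In both families, direct
differentiation gives $\dot W=\Delta^{-2}$. Hence
\begin{equation}\label{E:dotK}
\dot K=\Phi*\Phi,
\end{equation}
where $\Phi$ is the smooth function that vanishes on $(-\infty,0]$ and has the Laplace transform
$1/\Delta$.

In this subsection, $n\ge0$ is an arbitrary integer. For $r_0<\dots<r_n$ and
$-r_0<x_1<\dots<x_n$, we define
\[
D(s)=\det\begin{pmatrix}
K(s+r_0)&\cdots&K(s+r_n)\\
K(x_1+r_0)&\cdots&K(x_1+r_n)\\
\vdots&&\vdots\\
K(x_n+r_0)&\cdots&K(x_n+r_n)
\end{pmatrix},\qquad s>-r_0 .
\]
Two applications of the rule of signs show that a nontrivial combination of $n+1$ translates of $K$
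has at most $n$ zeros. Thus determinants of this type with distinct nodes never vanish. The same holds
for the kernel $s^{-3/2}$, which is also the Laplace transform of a positive measure.

\begin{lemma}\label{L:deform}
Let $-r_0<s<s'$ be different from all $x_i$. Then $|D(s')/D(s)|$ is nondecreasing in $q$ for $K=K_q$,
and nondecreasing in $\ell$ for $K=K^\ell$.
\end{lemma}

\begin{proof}
(a) Let $f=\sum_{j=0}^nc_jK(\cdot+r_j)$ be the multiple of $D$ with $c_n=1$. We claim that the $c_j$
alternate in sign, that $f$ is positive near $+\infty$, and that
\begin{equation}\label{E:chi}
\chi(t):=\sum_{j=0}^nc_j\Phi(t+r_j)\ge0\qquad\mbox{for all }t\in\R .
\end{equation}
Put $U(\lambda)=\sum_jc_je^{-\lambda r_j}$, so that $f(s)=\sum_k\sigma_kU(\Lambda_k)e^{-\Lambda_ks}$.
As $f$ has $n$ zeros, the sequence $U(\Lambda_k)$ has at least $n$ sign changes. Hence $U$ has zeros
$\gamma_1<\dots<\gamma_n$ with $\gamma_j>\Lambda_j$. By the rule of signs, $U$ has no further real
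zeros and the $c_j$ alternate. Since $c_n=1$, we have $U>0$ on $(-\infty,\Lambda_1]$. In particular,
$f>0$ near $+\infty$.

For $p>-\Lambda_1$, the two-sided Laplace transform of $\chi$ equals
\[
\frac{U(-p)}{\Delta(p)}=\frac{U(-p)}{\prod_{j=1}^n(p+\gamma_j)}\cdot
\prod_{j=1}^n\Big(1+\frac{\gamma_j-\Lambda_j}{p+\Lambda_j}\Big)\cdot
\frac{\prod_{j=1}^n(p+\Lambda_j)}{\Delta(p)} .
\]
Each of the three factors is the transform of a nonnegative measure. This is evident for the second
factor. For the third one, it follows from the Hadamard product of $\Delta$. The first factor belongs
to an exponential B-spline. Indeed, $U(-p)$ is the transform of a compactly supported measure with $n$
sign changes. Division by $p+\gamma_j$ inverts the operator $\partial_t+\gamma_j$. It preserves the
compact support, because the transform vanishes at $-\gamma_j$. By Rolle's theorem, it removes at
least one sign change. After $n$ divisions we obtain a measure of one sign, which is nonnegative since
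$U(-p)>0$. This proves \eqref{E:chi}.

(b) Let $\xi_0<\dots<\xi_{n+1}$ be the points $s,s',x_1,\dots,x_n$ in increasing order. Choose
coefficients $c^*(\xi_i)$ with $c^*(\xi_{n+1})=1$ and
\begin{equation}\label{E:cstar}
\sum_ic^*(\xi_i)K(\xi_i+r_j)=0,\qquad j=0,\dots,n .
\end{equation}
We apply (a) with the roles of the two sets of nodes exchanged. It shows that the $c^*(\xi_i)$
alternate and that $\chi^*:=\sum_ic^*(\xi_i)\Phi(\cdot+\xi_i)\ge0$. The zeros $x_i$ of $f$ are simple.
If $k$ of them exceed $s'$, then both $c^*(s')$ and $f(s')$ have the sign $(-1)^k$. Hence
$c^*(s')f(s')>0$.

The functions $f$ and $\dot f$ vanish at all $x_i$. From \eqref{E:cstar} and \eqref{E:dotK}, we
therefore get
\begin{align*}
c^*(s)f(s)+c^*(s')f(s')&=0,\\
c^*(s)\dot f(s)+c^*(s')\dot f(s')&=\sum_{i,j}c^*(\xi_i)\,c_j\,\dot K(\xi_i+r_j)
=\int_\R\chi^*(-t)\chi(t)\dd t\ge0 .
\end{align*}
Dividing by $c^*(s')f(s')$, we arrive at $\dot f(s')/f(s')-\dot f(s)/f(s)\ge0$.
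\end{proof}

\begin{lemma}\label{L:compare}
Let $K=K_0$ and $n\ge1$. Then the function
\[
s\mapsto|D(s)|\ \frac{\prod_{j=0}^{n-1}(s+r_j)}{\prod_{i=1}^{n-1}|s-x_i|}
\]
is nonincreasing on $(-r_0,x_n)\setminus\{x_1,\dots,x_{n-1}\}$.
\end{lemma}

\begin{proof}
(a) We first let $q\to\infty$. For $q>1$, there is exactly one negative eigenvalue
$\Lambda_1=-\varsigma^2$, where $\varsigma\coth\varsigma+\varsigma^2/\alpha=q$. We have
$\varsigma\to\infty$, and $\sigma_1\ge ce^{-2\varsigma}$ by \eqref{E:res}. The other eigenvalues are
$\rho^2$, where $\rho\cot\rho=q+\rho^2/\alpha$. There is one such $\rho$ in each interval
$(k\pi,(k+1)\pi)$, $k\ge1$, and it tends to $k\pi$. The corresponding residue is at most $3\rho^2$ and
tends to $2k^2\pi^2$. By dominated convergence,
\[
K_q(s)-\sigma_1e^{\varsigma^2s}\to K^1(s)\qquad\mbox{for every }s>0 .
\]
The term $\sigma_1e^{\varsigma^2s}$ contributes a matrix of rank one to $D$. For $s<x_n$, its entry
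$\sigma_1e^{\varsigma^2(x_n+r_n)}$ tends to infinity and dominates all others. After division by this
entry, $D(s)$ therefore converges to the determinant for $K^1$ in which the nodes $x_n$ and $r_n$ are
deleted.

Next, we let $\ell\to\infty$. The series for $K^\ell(s)$ is a Riemann sum that converges to
$s^{-3/2}/(2\sqrt\pi)$. We apply Lemma \ref{L:deform} to both families. For the kernel $K_0$, and for
$s<s'$ in the set under consideration, we obtain
\begin{equation}\label{E:ratio}
|D(s')/D(s)|\le|F(s')/F(s)| .
\end{equation}
Here $m=n-1$, and $F(s)=\sum_{j=0}^mc_j(s+r_j)^{-3/2}$ is the sum with $c_m=1$ that vanishes at
$x_1,\dots,x_m$.

(b) In view of \eqref{E:ratio}, it suffices to show that
\[
\mathcal Q(s):=F(s)\ \frac{\prod_{j=0}^m(s+r_j)}{\prod_{i=1}^m(s-x_i)}
\]
is positive and decreasing for $s>-r_0$. By the rule of signs,
$U(\lambda)=\sum_jc_je^{-\lambda r_j}$ has $m$ positive zeros, and $c_0$ has the sign $(-1)^m$. For
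$\xi>0$ and $\lambda>-\xi$, we write
\[
U(\lambda)=(\lambda+\xi)\int_{r_0}^\infty e^{-(\lambda+\xi)r}P_\xi(r)\dd r,\qquad
P_\xi(r):=\sum_{r_i\le r}c_ie^{\xi r_i}.
\]
The step function $P_\xi$ must thus have $m$ sign changes. This is Laguerre's rule for partial sums.
Consequently, $P_\xi$ has the sign $(-1)^{m-j}$ on $(r_j,r_{j+1})$, where the last interval is
$(r_m,\infty)$. On this interval, the same sign is taken by
\[
\Im F(-r+i0)=\sum_{i\le j}c_i(r-r_i)^{-3/2}
=\frac2{\sqrt\pi}\int_0^\infty\xi^{1/2}e^{-\xi r}P_\xi(r)\dd\xi .
\]
At $s=-r$, the rational factor in $\mathcal Q$ has the sign $(-1)^{j+1+m}$. Hence
$\Im\mathcal Q(-r+i0)<0$ for almost all $r>r_0$.

The function $\mathcal Q$ is holomorphic in $\mathbb C\setminus(-\infty,-r_0]$. It is
$O(|s|^{-1/2})$ at infinity and $O(|s+r_j|^{-1/2})$ near $-r_j$. Cauchy's formula gives
\[
\mathcal Q(s)=\frac1\pi\int_{r_0}^\infty\frac{|\Im\mathcal Q(-r+i0)|}{r+s}\dd r ,
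\]
which is positive and decreasing for $s>-r_0$.
\end{proof}

\subsection{The exact order of the number of switching points}

\begin{theorem}\label{T:lower}
Under Assumption \ref{A:rod}, there are $c,C,\mu_0>0$ such that the number of switching points of the
optimal control satisfies
\[
c\log^2(1/\mu)\le N\le C\log^2(1/\mu)\qquad\mbox{for all }0<\mu<\mu_0 .
\]
The same estimates hold for the number of its sign changes.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{T:upper} with $\theta=T$. We return to the points
$s_1<\dots<s_n$ of Section \ref{S:setting} and show that $n-1\ge cL^2$. By Lemma \ref{L:many}, we may
assume $n\ge3$. Let $s_0\ge0$ be the left endpoint of the support of $v$, put $s_{n+1}=\infty$, and
define
\[
f(s):=\int_{s_0}^\infty K_0(s+r)v(r)\dd r,\qquad s>-s_0 .
\]
By \eqref{E:K0}, we have $(e^{-\alpha^2s}\psi)'=-e^{-\alpha^2s}f$ for $s>0$.

(a) \emph{The zeros of $f$.} The function $e^{-\alpha^2s}\psi$ vanishes at $s_1,\dots,s_{n-1}$ and at
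infinity. Rolle's theorem provides $n-1$ zeros of $f$ to the right of $s_1$. There is one more zero.
Suppose, for instance, that $v>0$ immediately to the right of $s_0$. Then $\psi\le-\mu$ there, while
$\psi(s_1)=0$. Hence $f<0$ somewhere in $(s_0,s_1)$. On the other hand, $K_0$ is not integrable at
zero, so $f(s)\to+\infty$ as $s\searrow-s_0$. The case $v<0$ is symmetric. We have found zeros
$x_1,\dots,x_n$ of $f$ with
\begin{equation}\label{E:interlace}
-s_0<x_1<s_1<x_2<\dots<x_{n-1}<s_{n-1}<x_n .
\end{equation}
By two applications of the rule of signs, the extended control has at least $n$ sign changes. It
therefore changes its sign at $s_n$, too.

(b) \emph{A monotone quantity.} The function $f$ is a linear combination of
\[
f_j(s)=\int_{s_j}^{s_{j+1}}K_0(s+r)|v(r)|\dd r,\qquad j=0,\dots,n .
\]
By multilinearity, the maximal minors of the matrix $(f_j(x_i))$ are integrals of determinants of
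constant sign. This matrix thus has rank $n$, and $f$ is determined by its zeros $x_1,\dots,x_n$ up to
a factor. Hence $f$ is a constant multiple of
\[
\int_{s_0}^{s_1}\cdots\int_{s_n}^{s_{n+1}}D(s)\prod_{j=0}^n|v(r_j)|\dd r_n\cdots\dd r_0 ,
\]
where $D$ is formed with $K_0$. For fixed $s$, the sign of $D(s)$ does not depend on $r_0,\dots,r_n$.
The functions $(s+s_j)/(s+r_{j-1})$ and $1/(s+r_{n-1})$ are positive and decreasing in $s$. Lemma
\ref{L:compare} therefore shows that
\[
Q(s):=|f(s)|\prod_{j=1}^{n-1}\frac{s+s_j}{|s-x_j|}
\]
is nonincreasing on $(0,x_n)\setminus\{x_1,\dots,x_{n-1}\}$.

(c) \emph{A large value of $Q$.} Let $I=[c/L,C/L]$ be the interval from Lemma \ref{L:many}. Between two
of the zeros $s_j\in I$, there is a point where $|\psi|\ge\mu$. The mean value theorem gives $t\in I$
with $t<x_n$ and $|f(t)|\ge c\mu$. All factors of the product in $Q(t)$ are at least $1$, because
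$|x_j|<s_j$. By \eqref{E:interlace}, at least $cL-1$ of the $x_j$ lie in $I$. The corresponding
factors exceed a constant greater than $1$. Thus there is $c_1>0$ such that
\begin{equation}\label{E:Qlarge}
Q(s)\ge Q(t)\ge c\,\mu\,e^{c_1L}\qquad\mbox{for }0<s\le t .
\end{equation}

(d) \emph{An upper bound for $f$.} Let $0<s\le T/2$, and let $\Psi$ be the primitive of $\psi$ with
$\Psi(s)=0$. By \eqref{E:smooth}, we have $|\Psi|\le C$ in the disc of radius $s/2$ around $s$. By
\eqref{E:small}, $|\Psi|\le C\mu$ on its real diameter. We apply the two-constants theorem in both half
discs. Within distance $s/(4L)$ from $s$, the diameter has harmonic measure at least $1-C/L$, so that
$|\Psi|\le C\mu^{1-C/L}\le C\mu$ there. Cauchy's estimate yields
\begin{equation}\label{E:fsmall}
|f(s)|\le C\mu L^2s^{-2}.
\end{equation}

(e) \emph{Conclusion.} For $0<s\le T$, the inequalities \eqref{E:interlace} imply
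\[
\prod_{j=1}^{n-1}(s+s_j)\le\frac{2T}{s}\prod_{j=1}^{n-1}(s+|x_j|).
\]
Together with \eqref{E:Qlarge} and \eqref{E:fsmall}, this gives
\[
\prod_{j=1}^{n-1}\frac{s+|x_j|}{\big|s-|x_j|\big|}\ge c\,s^3L^{-2}e^{c_1L}
\qquad\mbox{for almost all }s\in(0,t).
\]
For small $\mu$, the interval $J=[e^{-c_1L/6},e^{-c_1L/12}]$ lies in $(0,t)$, and the right-hand side
is at least $e^{c_1L/3}$ on $J$. Following Newman, we take logarithms and integrate over $J$ with
respect to $\mathrm{d}s/s$. Since
\[
\int_0^\infty\log\frac{s+x}{|s-x|}\,\frac{\mathrm{d}s}{s}=\frac{\pi^2}2\qquad\mbox{for all }x>0,
\]
we obtain $(n-1)\pi^2/2\ge c_1^2L^2/36$.
\end{proof}

\begin{remark}
By Lemma \ref{L:few}, only $O(L)$ of the sign changes take place before the time $T-1/L$. Almost all
of them are thus concentrated in a terminal layer whose length tends to zero with $\mu$.
\end{remark}

\section{Extensions}

(i) If no explicit bound is required, finiteness extends to a larger class of targets and to several
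actuators. Let $\mathcal A$ be the union of the spaces $D(e^{c\sqrt A})$, $c>0$. Equivalently,
$h\in\mathcal A$ if $\|A^kh\|\le C^{k+1}(2k)!$ for some $C$ and all $k$. For the rod, these are the
functions with exponentially decaying Fourier coefficients.

We replace $g\,u$ in \eqref{E:state} by $\sum_{i=1}^mg_iu_i$, where each $g_i$ is as in Assumption
\ref{A:data} and $a\le u_i\le b$. The sparsity term becomes $\mu\sum_i\|u_i\|_{L^1}$. For
$K_{ij}(s)=\langle g_i,e^{-sA}g_j\rangle$, we assume
\begin{equation}\label{E:DG}
|K_{ij}(s)|\le Ce^{-c/|s|}\qquad\mbox{for }i\ne j,\ |\arg s|\le\pi/4 .
\end{equation}
For the heat equation, this is the usual off-diagonal estimate for actuators whose supports have
positive distance, cf.\ \cite{Dav}.

\begin{theorem}\label{T:several}
In this setting, let $\nu=0$ and $y_\Omega\in\mathcal A$. Suppose that $\mu>0$ differs from the finitely
many numbers
\[
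\Big|\sum_{j\ne i}c_j\langle g_i,A^{-1}g_j\rangle\Big|,\qquad1\le i\le m,\quad c_j\in\{a,0,b\}.
\]
Then every component of the optimal control has finitely many switching points. For $m=1$, this holds
for all $\mu>0$.
\end{theorem}

\begin{proof}
Each component $v_i$ obeys \eqref{E:min} with the continuous function
$\psi_i(s)=\langle g_i,e^{-sA}d\rangle$. Suppose that the set $I$ of components with infinitely many
switching points is not empty. For $i\in I$, these points accumulate at $s=0$. Hence $|\psi_i(0)|=\mu$,
and every derivative $\psi_i^{(k)}$, $k\ge1$, has zeros accumulating at $0$. On a small interval
$(0,\delta)$, each $v_i$ with $i\in I$ has one sign, and each $v_j$ with $j\notin I$ equals a constant
$c_j\in\{a,0,b\}$. We can therefore write
\[
d=d_0+\sum_{i\in I}d_i+\sum_{j\notin I}c_jA^{-1}g_j,\qquad d_0\in\mathcal A,
\]
where $d_i=V_i(A)g_i$ and $V_i(\lambda)=\int_0^\delta e^{-\lambda r}v_i(r)\dd r$.

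By \eqref{E:DG} and Cauchy's estimate, $K_{ij}^{(k)}$ is bounded by $C^{k+1}(2k)!$ on $(0,\infty)$ and
tends to zero at the origin, for $i\ne j$. Let $i\in I$, and let $\sigma_i$ be the spectral measure of
$g_i$. We conclude that
\[
\Big|\psi_i^{(k)}(s)-\int(-\lambda)^ke^{-\lambda s}V_i(\lambda)\dd\sigma_i(\lambda)\Big|
\le C^{k+1}(2k)!,\qquad k\ge1 .
\]
Let $s\to0$ along zeros of $\psi_i^{(k)}$. Since $V_i$ has one sign, monotone convergence gives
$\int\lambda^k|V_i|\dd\sigma_i\le C^{k+1}(2k)!$. As $V_i$ is bounded, a bound of the same form holds
for $\|A^{k/2}d_i\|^2$. Thus $d_i\in\mathcal A$, and
\[
h:=d-\sum_{j\notin I}c_jA^{-1}g_j\in\mathcal A .
\]
Now all derivatives of $\psi_i$ are continuous up to $s=0$, and they vanish there. This means
$\langle g_i,A^kh\rangle=0$ for all $k\ge1$. The real analytic function
$t\mapsto\langle g_i,\cos(t\sqrt A)h\rangle$ is consequently constant. Its mean value over
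$(0,\infty)$ is zero, because $A\ge\omega>0$. Hence $\langle g_i,h\rangle=0$, and
$\mu=|\psi_i(0)|=|\sum_{j\notin I}c_j\langle g_i,A^{-1}g_j\rangle|$. This value was excluded.
\end{proof}

(ii) Some questions remain open. The lower bound of Theorem \ref{T:lower} uses that the initial state
is stationary for a constant control, so that the past adds only one sign change. We have not proved
it for general initial states or in higher dimensions, and we have not shown that $N/\log^2(1/\mu)$
converges. The upper bound uses both the symmetry of $A$ and the condition $\beta<1/2$. It does not
settle the case of Dirichlet boundary control.

\end{document}
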